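# A MAXIMUM PRINCIPLE FOR SYSTEMS WITH THREE-POINT BOUNDARY CONDITIONS AT RESONANCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an optimal control problem with three-point boundary conditions, a compact control set and data of class $C^1$ in the state. The linearized boundary value problem may be singular. We strengthen Pontryagin's maximum principle by an inequality that ties the multipliers to the residuals of the nonlinear boundary value problem at the optimal control. No solvability or rank assumption is needed. The new condition is equivalent to local optimality up to a perturbation that is negligible to first order and vanishes at that control. When the optimal trajectory is an isolated solution, the principle holds with an explicit multiplier, the Brouwer index times a vector of cofactors, which is nontrivial if both factors are nonzero. The normal form holds for almost every boundary matrix for which solutions are unique for all controls and all boundary data.

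## 1. Problem statement

Consider the system

$$\dot x=f(x,u,t),\qquad x(t)\in\mathbb R^n,\quad t\in T=[t_0,t_1],\tag{1.1}$$

$$Ax(t_0)+Bx(\tau)+Cx(t_1)=D,\tag{1.2}$$

with $n\times n$ matrices $A,B,C$, a vector $D\in\mathbb R^n$ and $\tau\in(t_0,t_1)$. Admissible controls are the measurable functions with

$$u(t)\in V,\tag{1.3}$$

where $V\subset\mathbb R^r$ is compact. A pair $\{u,x\}$ satisfying (1.1)–(1.3) is called a process. Over all processes we minimize

$$J=\varphi(x(t_0),x(\tau),x(t_1))+\int_TF(x,u,t)\,dt.\tag{1.4}$$

Throughout, $f,F,f_x,F_x$ are continuous and $\varphi\in C^1$. A process is *resonant* if the homogeneous linearization of (1.1), (1.2) along it has a nonzero solution.

Jabrailov [1, Theorem 1] states the maximum principle for this problem in normal form, that is, with cost multiplier 1. His hypothesis is that (1.1), (1.2) is uniquely solvable for each control. The conclusion is correct without resonance. Unique solvability does not exclude resonance, however, and Example 1 below shows that the conclusion can then fail.

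The increment method has also been applied to boundary value problems in [2], which treats singular controls, and to integral and multipoint conditions in [3,4]. With a possibly vanishing cost multiplier, the maximum principle is known for general intermediate constraints [5]. For abnormal problems it is supplemented by second-order conditions [6,7] and, in mathematical programming, by enhanced Fritz John conditions [8]. Recent criteria for normality are given in [9] and, for elliptic equations with singular linearization, in [10].

Theorem 1 below strictly strengthens the general maximum principle for problem (1.1)–(1.4) and applies at any corank. Theorem 2 is its converse. Section 4 shows what uniqueness of the state does imply. In Section 5 the new condition separates two uniquely solvable problems whose data have the same derivatives of all orders along a process that is optimal in only one of them. No condition expressed through those derivatives can do this.

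The tools are classical: needle variations, normalized residuals as multipliers (as in [8]), projection onto a cone, and the Brouwer degree [11]. The degree has been used for the solvability of resonant three-point problems in [12]. Judging the exactness of a necessary condition by a class of perturbations is in the spirit of [13].

## 2. Functional increment formula

Fix a process $\{u^*,x^*\}$ with cost $J^*$, and a closed ball $\Omega$ containing $x^*(T)$ in its interior. Put $g=(F,f)$ and

$$m(t,v,\tilde v)=\max_{x\in\Omega}\big(|g(x,v,t)-g(x,\tilde v,t)|+|g_x(x,v,t)-g_x(x,\tilde v,t)|\big),$$

$$d(u,\tilde u)=\int_Tm(t,u(t),\tilde u(t))\,dt.$$

Then $d$ is a pseudometric and $d(u,\tilde u)\le c\,\mathrm{meas}\{u\ne\tilde u\}$. Here and below $c$ denotes various positive constants.

At resonance the state increment need not be of the order of the control increment. We therefore treat the initial value as an independent variable. To a pair $(z,u)$ we assign the solution of (1.1) with $x(t_0)=x^*(t_0)+z$. The distance between two pairs is $|z-\tilde z|+d(u,\tilde u)$, and $U_\rho$ is the ball of radius $\rho$ about $(0,u^*)$. By Gronwall's inequality, for small $\rho$ these solutions exist on $T$, stay in $\Omega$ and depend Lipschitz continuously on the pair. Define

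$$\Phi(z,u)=\big(J-J^*,\ Ax(t_0)+Bx(\tau)+Cx(t_1)-D\big)\in\mathbb R^{1+n},\qquad e=(1,0,\dots,0).$$

The process is *locally optimal* if, for some $\rho>0$,

$$\Phi(z,u)+se\ne0\quad\text{for all }(z,u)\in U_\rho,\ s>0.\tag{2.1}$$

Every optimal process is locally optimal. We call a map of $(z,u)$ *negligible* if it vanishes at $(0,u^*)$ and its Lipschitz constant on $U_\rho$ tends to zero with $\rho$.

Take two pairs in $U_\rho$ at distance $\delta$, with trajectories $x$ and $\tilde x=x+\Delta x$. Omitting $t$, we have

$$\begin{aligned}g(\tilde x,\tilde u)-g(x,u)={}&g_x(x^*,u^*)\Delta x+g(x^*,\tilde u)-g(x^*,u)\\&+\big[g(\tilde x,\tilde u)-g(x,\tilde u)-g_x(x^*,u^*)\Delta x\big]\\&+\big[g(x,\tilde u)-g(x,u)-g(x^*,\tilde u)+g(x^*,u)\big].\end{aligned}$$

As $\rho\to0$, the first bracket is bounded by $(o(1)+m(t,\tilde u,u^*))|\Delta x|$ and the second by $m(t,\tilde u,u)|x-x^*|$. Both therefore have $L^1$ norm $o(1)\delta$.

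Write $\Delta_vg=g(x^*,v,t)-g(x^*,u^*,t)$, and let $\varphi_0,\varphi_\tau,\varphi_1$ be the partial gradients of $\varphi$. From now on, derivatives of the data are evaluated along $\{u^*,x^*\}$. Let $y$ solve $\dot y=f_xy+\Delta_uf$, $y(t_0)=z$. The estimate above, Gronwall's inequality and $\varphi\in C^1$ show that $\Phi$ differs by a negligible map from the vector $\Phi_{\rm lin}(z,u)$ with components

$$\langle\varphi_0,z\rangle+\langle\varphi_\tau,y(\tau)\rangle+\langle\varphi_1,y(t_1)\rangle+\int_T(\langle F_x,y\rangle+\Delta_uF)\,dt,\qquad Az+By(\tau)+Cy(t_1).$$

For $\mu=(\lambda_0,\lambda)\in\mathbb R^{1+n}$, define $\psi$ by the conjugate system

$$\begin{gathered}\dot\psi=-f_x^\top\psi+\lambda_0F_x,\qquad\psi(t_1)=-\lambda_0\varphi_1-C^\top\lambda,\\ \psi(\tau+0)-\psi(\tau-0)=\lambda_0\varphi_\tau+B^\top\lambda.\end{gathered}\tag{2.2}$$

The increment of Pontryagin's function is $\Delta_vH_\mu(t)=\langle\psi(t),\Delta_vf\rangle-\lambda_0\Delta_vF$. Integrating $\frac d{dt}\langle\psi,y\rangle$ over $[t_0,\tau]$ and $[\tau,t_1]$ gives

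$$\langle\mu,\Phi_{\rm lin}(z,u)\rangle=\langle\lambda_0\varphi_0+A^\top\lambda-\psi(t_0),z\rangle-\int_T\Delta_{u(t)}H_\mu(t)\,dt.\tag{2.3}$$

Since $\psi$ is linear in $\mu$, the identity $\langle\mu,q(t,v)\rangle=-\Delta_vH_\mu(t)$ defines a vector $q(t,v)$. We arrive at the increment formula

$$\Phi(z,u)=\Lambda z+k(u)+w(z,u),\qquad k(u)=\int_Tq(t,u(t))\,dt.\tag{2.4}$$

Here $\Lambda$ is a $(1+n)\times n$ matrix, $k$ is Lipschitz with respect to $d$, and $w$ is negligible.

With the control frozen at $u^*$, write

$$\Phi(z,u^*)=(j(z),G(z)),\qquad R(z,s)=(j(z)+s,\ G(z)).$$

Thus $R(z,s)$ measures by how much a trajectory of $\dot x=f(x,u^*(t),t)$ misses the cost level $J^*-s$ and the boundary condition. The maps $j,G$ are of class $C^1$. The first row of $\Lambda$ is $\ell^\top$, where $\ell=\nabla j(0)$. The remaining rows form

$$L=G'(0)=A+BX(\tau)+CX(t_1),$$

where $\dot X=f_xX$, $X(t_0)=I$. Resonance means $\det L=0$.

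## 3. Necessary conditions of optimality

Let $M$ be the set of unit vectors $\mu=(\lambda_0,\lambda)$ for which the solution of (2.2) satisfies

$$\lambda_0\ge0,\qquad\psi(t_0)=\lambda_0\varphi_0+A^\top\lambda,\qquad\Delta_vH_\mu(t)\le0\ \text{ for all }v\in V\text{ and a.e. }t.\tag{3.1}$$

The general maximum principle says that $M\ne\emptyset$.

**Definition.** A *multiplier field* is a continuous map $\mu:Q\to M$, defined on $Q=\{(z,s):s>0,\ |z|+s<r_0\}$ for some $r_0>0$, such that

$$\langle\mu(z,s),R(z,s)\rangle>-\varepsilon(|z|+s)\,|R(z,s)|\quad\text{on }Q\tag{3.2}$$

for some nondecreasing function $\varepsilon(\cdot)\ge0$ with $\varepsilon(0+)=0$. In particular, (3.2) requires $R\neq0$ on $Q$.

Assume (2.1). We construct a multiplier field in three steps.

*Needle variations.* By Lusin's theorem, almost all of $T$ is covered by countably many compact sets $T_l\subset(t_0,t_1)\setminus\{\tau\}$ on which $u^*$ is continuous. Then $q$ is continuous on $T_l\times V$. Let $T_l^0$ be the set of density points of $T_l$.

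Choose points $(\theta_i,v_i)\in T^0_{l(i)}\times V$, with distinct $\theta_i$, such that for each $l$ the points with $l(i)=l$ are dense in $T_l^0\times V$. Put $q_i=q(\theta_i,v_i)$.

For finitely many small $\alpha_i\ge0$, let $u_\alpha$ equal $v_i$ on a set $T_{l(i)}\cap[\theta_i,\theta_i']$ of measure $\alpha_i$, and equal $u^*$ elsewhere. As $\alpha_i\downarrow0$, this set decreases to the point $\theta_i$. For a fixed finite index set and small $\alpha$, the sets are therefore disjoint, and

$$d(u_\alpha,u_{\tilde\alpha})\le c|\alpha-\tilde\alpha|,\qquad k(u_\alpha)-k(u_{\tilde\alpha})=\sum_i(\alpha_i-\tilde\alpha_i)q_i+o(1)|\alpha-\tilde\alpha|\tag{3.3}$$

as $\alpha,\tilde\alpha\to0$.

Let $K_0$ be the convex cone of finite sums

$$y=\Lambda\zeta+\xi e+\sum_i\alpha_iq_i,\qquad\zeta\in\mathbb R^n,\quad\xi\ge0,\quad\alpha_i\ge0,\tag{3.4}$$

and let $K$ be its closure. Then $k(u)\in K$ for every admissible $u$. By (2.3) and the choice of $(\theta_i,v_i)$, the set $M$ consists exactly of the unit vectors of the dual cone

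$$K^*=\{\mu:\langle\mu,y\rangle\ge0\text{ for all }y\in K\}.$$

*Parametrization of the cone.* The relative interior $\mathrm{ri}\,K$ is contained in $K_0$. Each of its points has a neighbourhood in $\mathrm{span}\,K$ that is a simplex with vertices in $K_0$. On this simplex, barycentric coordinates give a representation (3.4) that is affine in $y$. A smooth locally finite partition of unity now gives smooth functions $\zeta(y),\xi(y),\alpha(y)$ satisfying (3.4) on $\mathrm{ri}\,K$. On each compact subset only finitely many $\alpha_i$ occur.

For $\rho>0$, define $E(z,\rho,y)$ by

$$\Phi\big(z+\rho\zeta(y),u_{\rho\alpha(y)}\big)+\rho\xi(y)e=\Phi(z,u^*)+\rho\big(y+E(z,\rho,y)\big).\tag{3.5}$$

Let $Y\subset\mathrm{ri}\,K$ be compact. By (2.4) and (3.3), $E$ is defined and continuous for $y\in Y$ and small $|z|+\rho$. Moreover, the supremum and the Lipschitz constant of $E(z,\rho,\cdot)$ on $Y$ tend to zero as $|z|+\rho\to0$.

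*A fixed point.* Choose $k_0\in\mathrm{ri}\,K$ with $|k_0|\le1$. The sets

$$Y_N=\{y+\delta k_0:\ y\in K,\ |y|\le3,\ \tfrac1{N+1}\le\delta\le1\},\qquad N=1,2,\dots,$$

are compact subsets of $\mathrm{ri}\,K$. For small $(z,s)$ with $s>0$, put $\rho=|R(z,s)|$. Then $0<\rho\le c(|z|+s)$, the first inequality by (2.1). Put $p=R(z,s)/\rho$.

Choose a strictly decreasing sequence $r_N\to0$ such that, whenever $|z|+s\le r_N$:

- on $Y_N$ the map $E(z,\rho,\cdot)$ is bounded by $1/(N+1)$ and has Lipschitz constant at most $1/2$;
- for $y\in Y_N$, the pair on the left of (3.5) lies in the ball where (2.1) holds.

Let $\delta(\cdot)$ be the piecewise linear function with $\delta(r_N)=1/N$. Write $\delta=\delta(|z|+s)$ and take $r_0=r_1$. With $P_K$ the Euclidean projection onto $K$, consider the map

$$y\mapsto P_K\big(-p-\delta k_0-E(z,\rho,y+\delta k_0)\big).$$

For $y\in K$ with $|y|\le3$, we have $|E|\le\delta\le1$ in this formula. Hence the map sends $K\cap\{|y|\le3\}$ into itself and is a contraction with constant $1/2$. Its fixed point $y$ depends continuously on $(z,s)$. At this point put

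$$\chi=p+y+\delta k_0+E(z,\rho,y+\delta k_0).$$

The fixed point equation reads $y=P_K(y-\chi)$. By the characterization of the projection onto a convex cone, $\chi\in K^*$ and $\langle\chi,y\rangle=0$. By (3.5), $\rho\chi$ is a value of $\Phi$ plus a positive multiple of $e$, so $\chi\ne0$ by (2.1).

Consequently $\mu=\chi/|\chi|$ belongs to $M$ and is continuous in $(z,s)$. It satisfies

$$\langle\mu,p\rangle=|\chi|-\langle\mu,\delta k_0+E\rangle>-2\delta,$$

which is (3.2) with $\varepsilon=2\delta$. This establishes the main result.

**Theorem 1.** *Every locally optimal process of problem (1.1)–(1.4) has a multiplier field.*

If $\det L\ne0$, then $\Lambda^\top\mu=0$ has a unique solution with $\lambda_0=1$ and no nonzero solution with $\lambda_0=0$. Theorem 1 then gives the statement of [1], for almost all $t$. The additional information in (3.2) appears at resonance.

For the converse, call $\pi(z,u)\in\mathbb R^{1+n}$ an *admissible perturbation* if it is negligible and $\pi(z,u^*)\equiv0$. Replacing $\Phi$ by $\Phi+\pi$ adds functionals of $(z,u)$ to the cost and to the left side of (1.2). These need not come from a change of $f$, $F$ or $\varphi$. The replacement preserves both the first variation and the whole nonlinear boundary value problem for $u^*$.

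**Theorem 2.** *(a) A process has a multiplier field if and only if it is locally optimal after some admissible perturbation.*

*(b) Suppose that there are a multiplier field and $\gamma>0$ such that every value $\mu$ of the field satisfies*

$$\Delta_vH_\mu(t)\le-\gamma\,m(t,v,u^*(t))\quad\text{for all }v\in V\text{ and a.e. }t.$$

*Then the process is locally optimal in the original problem.*

**Proof.** (a) The construction above applies to $\Phi+\pi$, which satisfies (2.4) with the same $\Lambda$ and $k$ and has the same $R$. This proves the "if" part.

Now let a field be given. Cover $Q$ by open sets on each of which the oscillation of $\mu$ is at most the infimum of $s$. Take a subordinate smooth locally finite partition of unity $\{\chi_i\}$ with compact supports, and a value $\mu_i$ of the field on each support. Put $\Gamma=\sum c_i\chi_i\mu_i$, with $c_i>0$ so small that $\Gamma$ is 1-Lipschitz on $\mathbb R^{n+1}$. Outside $Q$ we have $\Gamma=0$. At $(z,s)\in Q$, the vector $\Gamma$ is a positive multiple of some $\tilde\mu\in K^*$ with $|\tilde\mu-\mu(z,s)|\le s$.

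Let $S=\mathrm{span}\,K$ and $W=S^\perp$, and denote orthogonal projections by subscripts. Choose $b\in(0,1]$ such that the closed ball in $S$ of radius $b$ about $k_0$ lies in $K$. Then

$$\langle\tilde\mu,k_0\rangle\ge b|\tilde\mu_S|\qquad(\tilde\mu\in K^*).\tag{3.6}$$

Let $\beta$ be a concave nondecreasing function with $\beta(0)=\beta(0+)=0$, to be chosen below. Put

$$\eta=d(u,u^*),\qquad\rho=|z|+\eta,\qquad\omega=\beta(\rho)\eta.$$

Concavity gives $\rho\beta'(\rho)\le\beta(\rho)$, so $\omega$ is negligible. So is $a(z)=\Phi(z,u^*)_W=w(z,u^*)_W$. Let $\Pi_\omega$ be the projection onto the ball of radius $\omega$ about $0$ in $W$. It is 1-Lipschitz in its argument and in $\omega$. Define $\tilde\Phi$ by

$$\tilde\Phi_S=\Phi(z,u^*)_S+k(u)+\omega k_0,\qquad\tilde\Phi_W=a-\Pi_\omega a+\eta\,\Gamma\big(z,-\langle e,\tilde\Phi_S\rangle\big)_W.$$

The last term is a product of two Lipschitz maps vanishing at $(0,u^*)$, hence negligible. Therefore

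$$\pi=\tilde\Phi-\Phi=\omega k_0-\Pi_\omega a+\eta\Gamma_W+w(z,u^*)-w(z,u)$$

is an admissible perturbation.

Suppose that $\tilde\Phi(z,u)+se=0$ with $s>0$ and $\rho$ small. Since $e\in S$, we have $s=-\langle e,\tilde\Phi_S\rangle$. For $R=R(z,s)$ it follows that

$$R_S=-k(u)-\omega k_0,\qquad R_W=a,\qquad a-\Pi_\omega a=-\eta\,\Gamma(z,s)_W.\tag{3.7}$$

Thus, for $\rho$ small enough, $|z|+s\le c_1\rho$ and $|R|\le c_1\eta$, with a constant $c_1$ independent of $\beta$. In particular $(z,s)\in Q$. Hence $R\neq0$ and $\eta>0$.

If $\tilde\mu_W\ne0$, the last equation of (3.7) shows that $|a|>\omega$ and that $a$ is a negative multiple of $\tilde\mu_W$. In every case, then, $\langle\tilde\mu,R_W\rangle\le-\omega|\tilde\mu_W|$. Using (3.6), $k(u)\in K$ and $|\tilde\mu|\ge1/2$, we get

$$\langle\tilde\mu,R\rangle\le-b\omega|\tilde\mu_S|-\omega|\tilde\mu_W|\le-\tfrac12b\beta(\rho)\eta.$$

On the other hand, (3.2) gives

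$$\langle\tilde\mu,R\rangle\ge-c_1\big(\varepsilon(c_1\rho)+c_1\rho\big)\eta.$$

Choose $\beta$ as the least concave majorant, on a small interval $[0,\rho_0]$, of $3c_1b^{-1}(\varepsilon(c_1\rho)+c_1\rho)$, where $\varepsilon(0)=0$. It tends to zero at $0$, and the two inequalities contradict each other. So $\tilde\Phi$ satisfies (2.1).

(b) Suppose that $\Phi(z,u)+se=0$, with $s>0$ and $(z,u)$ close to $(0,u^*)$. Then $s$ is small, and by (2.4)

$$R(z,s)=-k(u)+o(1)\eta.$$

As before, $|R|\le c\eta$ and $\eta>0$. The hypothesis gives $\langle\mu(z,s),R\rangle\le-(\gamma-o(1))\eta$, which contradicts (3.2). ∎

## 4. Uniquely solvable boundary value problems

If (1.1), (1.2) has only one solution for the control $u^*$, then $z=0$ is an isolated zero of $G$. Denote its Brouwer index by $\sigma$. If $G$ is injective near $0$, then $\sigma=\pm1$ [11].

The index can often be found directly. For instance, suppose that the solution is unique, $f$ is bounded and $\det(A+B+C)\ne0$. Then $G(z)-(A+B+C)z$ is bounded on $\mathbb R^n$, so $\sigma=\operatorname{sgn}\det(A+B+C)$.

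With $\operatorname{adj}L$ the adjugate matrix, put

$$\kappa=\big(\det L,\ -(\operatorname{adj}L)^\top\ell\big).$$

Then $\langle\kappa,y\rangle=\det(y,\Lambda)$ for all $y\in\mathbb R^{1+n}$. Thus $\kappa\neq0$ exactly when $\operatorname{rank}\Lambda=n$. This covers the nonresonant case, and also the case where $\ker L$ is a line not orthogonal to $\ell$.

**Theorem 3.** *Let $z=0$ be an isolated zero of $G$. If the process is locally optimal, then (3.1) holds with*

$$\lambda_0=\sigma\det L,\qquad\lambda=-\sigma(\operatorname{adj}L)^\top\ell.\tag{4.1}$$

*If $\sigma\kappa\ne0$, then (3.1) with the multiplier (4.1) is equivalent to the existence of a multiplier field.*

**Proof.** The zero vector satisfies (3.1), so by Theorem 1 it suffices to prove the equivalence. Let $\sigma\kappa\ne0$. Then $M\subset\{\pm\kappa/|\kappa|\}$. Since $Q$ is connected, a field must be a constant $\theta\kappa/|\kappa|$ with $\theta=\pm1$. We show that necessarily $\theta=\sigma$, and that the constant $\sigma\kappa/|\kappa|$ satisfies (3.2).

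If $\det L\ne0$, then $\lambda_0\ge0$ gives $\theta=\operatorname{sgn}\det L=\sigma$. Inequality (3.2) follows from $\langle\sigma\kappa,R\rangle=|\det L|s+o(|z|)$ and $|R|\ge c|z|$.

Let $\det L=0$. Then $\kappa=(0,\nu)$ with $\nu\ne0$ and $\nu^\top L=0$, and

$$\det(L-t\nu\ell^\top)=t|\nu|^2\qquad(t\in\mathbb R).\tag{4.2}$$

Let $P$ be the orthogonal projection onto $\nu^\perp$. By (4.2), the map $\Theta=PG-j\nu$ is a local diffeomorphism at $0$. Near $0$, the set $\{PG=0\}$ is therefore the curve $z(t)=\Theta^{-1}(-t\nu)$, and $j(z(t))=t$.

Put $\phi(t)=\langle\nu,G(z(t))\rangle$. Since the zero of $G$ is isolated, $\phi$ has a constant nonzero sign $\sigma_-$ for small $t<0$, and a constant nonzero sign $\sigma_+$ for small $t>0$. If these signs were equal, $G$ would omit all positive multiples of $-\sigma_+\nu$ near $0$, and $\sigma$ would vanish. Hence $\sigma_+=-\sigma_-$.

A zero of $G-\vartheta\sigma_-j\nu$ near $0$, with $0\le\vartheta\le1$, must be a point $z(t)$ with $\phi(t)=\vartheta\sigma_-t|\nu|^2$. Comparing signs gives $t=0$. By homotopy invariance and (4.2),

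$$\sigma=\operatorname{sgn}\det(L-\sigma_-\nu\ell^\top)=\sigma_-.$$

Now $R(z(-s),s)=\phi(-s)\kappa/|\kappa|^2$. Inequality (3.2) at these points forces $\theta=\sigma_-=\sigma$.

Conversely, the $C^1$ function $\langle\nu,G\rangle$ has zero gradient at $0$, and

$$|z-z(-s)|\le c|\Theta(z)-s\nu|\le c|R(z,s)|.$$

Hence $\langle\sigma\kappa,R(z,s)\rangle=\sigma\phi(-s)+o(1)|R(z,s)|$. Since $\sigma\phi(-s)>0$, this gives (3.2). ∎

At resonance the general maximum principle allows either sign of $\kappa$. When $\sigma\kappa\ne0$, Theorem 3 prescribes the sign. The next result gives the normal form at any corank, from an estimate that involves only the control $u^*$.

**Theorem 4.** *Let the process be locally optimal, and let $z=0$ be an isolated zero of $G$ with $\sigma\ne0$. Let $\Sigma\subset\mathbb R^n$ be a nonempty compact convex set such that*

$$j(z)+\min_{\lambda\in\Sigma}\langle\lambda,G(z)\rangle\le o(|G(z)|)\qquad(z\to0).\tag{4.3}$$

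*Then (3.1) holds with $\lambda_0=1$ and some $\lambda\in\Sigma$. In particular, the one-sided estimate $j\le c_0|G|$ near $0$, with $c_0\ge0$, yields a normal multiplier with $|\lambda|\le c_0$.*

**Proof.** Take $y=(y_0,\bar y)\in K_0$ with a representation (3.4). As $\rho\downarrow0$, the last $n$ components of $\Phi(\cdot,u_{\rho\alpha})$ converge to $G$ uniformly near $0$. Since $\sigma\ne0$, they have a common zero $z_\rho+\rho\zeta$ with $z_\rho\to0$. By (2.1), (2.4) and (3.3),

$$G(z_\rho)=-\rho\bar y+o(\rho),\qquad j(z_\rho)\ge-\rho y_0+o(\rho).$$

Substitution in (4.3) gives $y_0+\max_{\lambda\in\Sigma}\langle\lambda,\bar y\rangle\ge0$. By continuity this holds on $K$. If $\{1\}\times\Sigma$ did not meet $K^*$, strict separation would give $y\in K^{**}=K$ violating this inequality. For the last assertion, take $\Sigma=\{|\lambda|\le c_0\}$. ∎

Finally, uniqueness for all boundary data excludes resonance for almost every boundary matrix. No smallness of $f_x$ is required.

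**Theorem 5.** *Fix $f,V,\tau,B,C$. Let $\mathcal A$ be the set of matrices $A$ for which (1.1), (1.2) has at most one solution for every admissible control and every $D$. For all $A\in\mathcal A$ outside a Lebesgue null set, no process is resonant, whatever $D$ is. For these $A$ and all $D,\varphi,F$, every locally optimal process satisfies (3.1) with $\lambda_0=1$.*

**Proof.** Let $A\in\mathcal A$ admit a resonant process, with $\dim\ker L=p\ge1$. The map $G$ is injective on a closed ball about $0$, so its degree there is $\sigma=\pm1$.

Replace $A$ by $A+Z$ and $D$ by $D+Zx^*(t_0)$. The residual becomes $G(z)+Zz$, which for small $Z$ has the same degree on that ball. If $A+Z\in\mathcal A$, its only zero is $z=0$. Hence $\sigma\det(L+Z)\ge0$.

In suitable bases,

$$\det(L+Z)=c_2\det Z_0+O(|Z|^{p+1}),$$

where $c_2\ne0$ and $Z_0$ is a $p\times p$ block of $Z$. The leading form takes both signs. So there is a nonempty open cone whose small elements $Z$ satisfy $\sigma\det(L+Z)<0$, and for these $A+Z\notin\mathcal A$.

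Thus $\mathcal A$ does not have outer density one at $A$. By Lebesgue's density theorem, which holds for the outer measure of an arbitrary set, such $A$ form a null set. The last assertion follows from Theorem 1. ∎

## 5. Examples

Let $T=[0,1]$, $\varphi=0$, $A=I$, $B=0$, $C=-I$ and $D=0$, so that (1.2) is the periodicity condition. Let $h(x)=xe^{-1/x^2}$, $h(0)=0$. This function is smooth, Lipschitz, strictly increasing and onto, and all its derivatives vanish at $0$.

For a bounded measurable $u$, each of the equations $\dot x=u\mp h(x)$ has exactly one periodic solution. Indeed, $x(0)-x(1)=\pm\int h(x)\,dt-\int u\,dt$ is a strictly monotone function of $x(0)$ with range $\mathbb R$. In both examples we test the process $u^*=0$, $x^*=0$.

**Example 1.** Take $n=1$, $V=[0,1]$, $F=x$, and the two equations

$$\text{(a)}\ \ \dot x=u-h(x),\qquad\qquad\text{(b)}\ \ \dot x=u+h(x).$$

In (a) every periodic solution is nonnegative, so the process is optimal. In (b) the control $u\equiv\rho>0$ gives $x\equiv-h^{-1}(\rho)<0$, so the process is not locally optimal.

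In both cases $\dot\psi=\lambda_0$ and $\psi(0)=\psi(1)=\lambda$, which gives $M=\{(0,-1)\}$. Thus in (a) the conjugate system of [1] has no solution, despite unique solvability. If $F$ is replaced by $0$, that system has the solution $\psi\equiv1$, which violates the maximum condition although the process is optimal.

The two problems have the same derivatives of every order at $x=0$, for all $u$ and $t$. Any necessary condition expressed through these derivatives holds in (a), and therefore also in (b). The enhanced Fritz John condition of [8] asks for nearby pairs with $J<0$ and $\lambda(x(0)-x(1))>0$. It also holds in (b), with $z=-\rho$ and $u\equiv\rho^2$.

Here $\kappa=(0,-1)$, while $\sigma=1$ in (a) and $\sigma=-1$ in (b). Theorem 3 rejects the process in (b). In (a) it supplies a field with $\Delta_vH_\mu=-v=-m(t,v,0)$, and Theorem 2(b) confirms local optimality.

**Example 2.** Take $n=2$, $V=[-1,1]$, $F=x_2$ and

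$$\dot x_1=u-h(x_1),\qquad\dot x_2=h(x_1)-h(x_2).$$

This triangular problem is uniquely solvable for each control. We have $L=0$ and $M=\{\pm(0,0,1)\}$. Inequality (3.2) can be satisfied at each point separately by a choice of sign, but a multiplier field would have to be constant.

Take $z=(\zeta,0)$ with small $\zeta\neq0$. Put $I_\zeta=\int_Th(x_1)\,dt$, which has the sign of $\zeta$, and $s=|I_\zeta|$. Then $|x_2(t)|\le|I_\zeta|$. Hence $|R|\le3|I_\zeta|$, and the last component of $R$ is $-I_\zeta+o(I_\zeta)$. Each constant therefore violates (3.2) for one sign of $\zeta$. By Theorem 1, the process is not locally optimal.

Replacing $h(x_1)$ by $h(x_1)^2$ in the second equation changes no derivative along the process, but makes it optimal, since then $x_2\ge0$. So at corank two the continuity of the field detects what neither the pointwise inequality nor the derivatives can.
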